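# Optimal rates of convergence for multivariate orthogonal series estimates in random design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For univariate design there are orthonormal systems in $L_2(\mu_n)$, where $\mu_n$ is the empirical design measure, in which thresholding estimates functions with $k$ steps at the rate $k/n$, up to logarithms. We determine what is possible in dimension $d\ge2$ if the system may be adapted to the design in an arbitrary way. For design densities bounded away from zero and infinity, the best rate for functions which are piecewise constant on $k$ boxes is $(k/n)^{2/3}$, up to a factor $n^{o(1)}$, in every such dimension.

Behind this is a convex hull principle. On any class which is symmetric with respect to the tensor product Haar system, the best risk of an orthogonal series estimate is, up to $n^{o(1)}$, the ideal risk of the convex hull of the class. On Besov bodies these estimates therefore attain the optimal exponent if and only if $p\ge1$. The lower bounds hold for one fixed design density, and one explicit basis attains all of them. For completely arbitrary designs we prove an oracle inequality over all partitions into boxes, whose exponent is optimal for $d=2$.

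*AMS classification:* Primary 62G08; secondary 62C20, 42C40.

*Key words and phrases:* hard thresholding, lower bounds, matrix rigidity, nonparametric regression, orthogonal series estimates, rate of convergence.

## 1 Introduction

**1.1 Nonparametric regression.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1)^d\times\mathbb R$. We want to estimate $m(x)=\mathbf E\{Y|X=x\}$. Let $\mu$ be the distribution of $X$ and $\mu_n$ the empirical distribution of $X_1,\dots,X_n$. Errors are measured in the norms $\|\cdot\|_\mu$ of $L_2(\mu)$ and $\|\cdot\|_n$ of $L_2(\mu_n)$.

**1.2 Orthonormal series estimates.** Let $f_1,\dots,f_K$ be orthonormal in $L_2(\mu_n)$. By an *orthogonal series estimate* we mean any estimate

$$m_n=\sum_{l\in\hat{\mathcal L}}\eta_l(\hat a_l)f_l,\qquad \hat a_l=\frac1n\sum_{i=1}^nY_if_l(X_i).\tag{1}$$

The system $\{f_l\}$ and the functions $\eta_l:\mathbb R\to\mathbb R$ may depend in any measurable way on $X_1,\dots,X_n$. The set $\hat{\mathcal L}$ may depend on all the data. Our upper bounds use only *hard thresholding*, where $\eta_l(a)=a$ and

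$$\hat{\mathcal L}=\{l:|\hat a_l|>\delta\},\qquad \delta=\sqrt{c_1\log(n)/n}.$$

For $d=1$, Kohler (2003) used wavelets with breakpoints at empirical quantiles. Each jump of $m$ then costs only $1/n$ times a power of $\log n$, wherever it lies and without a design density. Kohler (2008, Section 1.4) observed that this construction does not appear to extend to $d\ge2$. He introduced a multivariate system which competes with the much smaller family of partitions into dyadic cubes.

This leaves a basic question open. Can some other orthonormal system compete with all partitions into boxes, and if not, what is the best that any system can do? On a regular grid the tensor product Haar system competes with all such partitions. Penalized least squares does so for random design. Any loss must therefore come from the form (1).

**1.3 Description of the main results.** We show that there is a polynomial loss and determine its exponent. Let $\theta_h$ be the coefficients of $m$ in the tensor product Haar system, whose $j$-th level $\mathcal H_j$ consists of the functions with support of volume $2^{-j}$. The ideal risk of Donoho and Johnstone (1994) is

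$$r_n(m)=\sum_h\min\{\theta_h^2,1/n\}.$$

For orthogonal series estimates with multivariate random design, it has to be replaced by

$$\rho_n(m)=\sum_{j=0}^\infty\rho_{n,j}(m),\qquad \rho_{n,j}(m)=\min\Big\{\frac{2^j}n,\ \sum_{h\in\mathcal H_j}\min\Big\{\theta_h^2,\frac{|\theta_h|}{\sqrt n}\Big\}\Big\}.$$

Theorem 1 shows that hard thresholding in an explicit basis achieves $\rho_n(m)+1/n$, up to $n^{o(1)}$, for every design density bounded away from zero and infinity. Theorem 2 gives one such density for which no estimate (1) does essentially better on any symmetric class. For the uniform density our basis achieves $r_n(m)$ in place of $\rho_n(m)$. Thus the loss is caused by the dependence between the components of $X$, and not by the randomness of the design.

Corollaries 1–3 contain the convex hull principle, the rate $(k/n)^{2/3}$ and the rates for Besov bodies. Theorem 3 drops all assumptions on the design. It gives a basis which competes with every partition into boxes at a cost of $n^{-d/(2d-1)}$ per box, up to logarithms.

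**1.4 Discussion of related results.** Design-adapted orthonormal wavelets are usually built on a single tree of partitions. Besides the two papers above, see Girardi and Sweldens (1997), Delouille, Franke and von Sachs (2001), Harbrecht and Multerer (2022), and Luo, Horiguchi and Ma (2026). Our bases have to treat boxes of all shapes simultaneously. Thresholding of tensor product wavelets which are not adapted to a design was studied by Neumann (2000). The best-basis method of Donoho (1997) chooses the basis using the responses, so it is not of the form (1).

Linear estimates cannot distinguish a class from its convex or quadratically convex hull, and on Besov bodies they are suboptimal for $p<2$. See Donoho, Liu and MacGibbon (1990), Donoho and Johnstone (1998), and Hayakawa and Suzuki (2020). Our results are a counterpart for the nonlinear estimates (1), whose risk need not be convex in $m$.

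The classical lower bounds for arbitrary orthonormal bases (Kashin (1985), Donoho (1993)) use hypercubes contained in the class. Such hypercubes are difficult for every estimate, so they cannot separate (1) from penalized least squares. We use instead a robust form of the matrix rigidity of Valiant (1977).

The upper bounds borrow the conjugation method of Combes and Thomas (1973), sampling by leverage scores (Spielman and Srivastava (2011), Cohen and Migliorati (2017)), and standard tools of range searching, in particular the k-d trees of Bentley (1975).

**1.5 Notation.** A box is a product of $d$ intervals. Unless stated otherwise, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ refer to Lebesgue measure on $[0,1)^d$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The indicator of $Q$ is $1_Q$. We write

$$a\lesssim a'\ \text{ if }\ a\le(\log n)^c\,a',\qquad a\preceq a'\ \text{ if }\ a\le e^{c\sqrt{\log n\,\log\log n}}\,a',$$

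in both cases for all $n\ge n_0$. The positive constants $c$ and $n_0$ may change from line to line. They depend only on $d$, $c_1$ and, where these occur, the constants $\sigma$ and $B$ below. Throughout, $d\ge2$ and $n$ is sufficiently large.

**1.6 Outline.** Section 2 defines the basis used in Theorem 1. Section 3 contains the results on the rate of convergence, and Section 4 the proofs.

## 2 A multivariate orthonormal system in $L_2(\mu_n)$

For a dyadic interval $I\subseteq[0,1)$ of length $|I|$, let $h_I$ equal $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and zero elsewhere. Let $\mathcal H$ consist of all $d$-fold tensor products of these functions and the constant $1$. This is an orthonormal basis for Lebesgue measure. Let $\mathcal H_j$ consist of its members with support of volume $2^{-j}$, and put $\theta_h(g)=\langle g,h\rangle$.

Every point lies in the same number $\omega_j\le2^d(j+1)^{d-1}$ of supports from $\mathcal H_j$, and $|\mathcal H_j|=\omega_j2^j$. For $h\in\mathcal H_j$,

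$$\|h\|_1=2^{-j/2},\qquad\text{hence}\qquad |\theta_h(m)|\le2^{-j/2}\quad\text{if }|m|\le1.\tag{2}$$

We orthonormalize $\mathcal H$ in a small number of large blocks. Set

$$\ell=d+\Big\lceil\sqrt{\log n/\log\log n}\Big\rceil,\qquad q=\Big\lfloor\frac{\log_2n}{\ell+1}\Big\rfloor,\qquad b=2^q,\qquad J=q(\ell-d).$$

Then $b$ grows faster than every power of $\log n$, and

$$b\preceq1,\qquad \ell^\ell\preceq1,\qquad 1\le n2^{-J}\le2^{\ell+1}b^{d+1}\preceq1.\tag{3}$$

For $0\le i\le\ell$, let $V_i$ be the span of the indicators of all products of $b$-adic intervals which have volume at least $b^{-i}$. It has the basis $\mathcal H\cap V_i$. Let $P_i$ be the orthogonal projection onto $V_i$, and put $P_{-1}=0$ and $\Delta_i=P_i-P_{i-1}$.

Define $\Gamma$ on $V_\ell$ by $\langle\Gamma g,g'\rangle=\langle g,g'\rangle_n$. If $\Gamma$ is singular, we use the empty system. Otherwise we set

$$G_i=(P_i\Gamma P_i+\mathrm{Id}-P_i)^{-1}P_i,\qquad S_i=(\Delta_iG_i\Delta_i+\mathrm{Id}-\Delta_i)^{-1/2}\Delta_i,\qquad R=\sum_{i=0}^\ell S_iG_i\Gamma,\tag{4}$$

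and

$$f_h=G_iS_ih\qquad\text{for }h\in\mathcal H\text{ in the range of }\Delta_i.\tag{5}$$

This is blockwise Gram–Schmidt orthogonalization with symmetric normalization in each block.

For $g\in V_i$ we have $\langle\Gamma f_h,g\rangle=\langle S_ih,g\rangle$. This vanishes for $g\in V_{i-1}$. For $g=f_{h'}$ from the same block it equals $\langle h,S_iG_iS_ih'\rangle=\langle h,h'\rangle$. So (5) is a basis of $V_\ell$ which is orthonormal in $L_2(\mu_n)$. Moreover,

$$\langle\Gamma g,f_h\rangle=\langle Rg,h\rangle\qquad(g\in V_\ell).\tag{6}$$

The key property is that this change of basis almost preserves $\ell_1$ norms.

**Lemma 1** *Let $X$ have a density $w$ with $1/B\le w\le B$. With probability at least $1-1/n$, we have $\frac12\|g\|_\mu^2\le\|g\|_n^2\le2\|g\|_\mu^2$ for all $g\in V_\ell$, and the following holds for all $j\le J$ and $g\in\operatorname{span}\mathcal H_j$.*

*a) The function $g$ belongs to $V_\ell$, and the number of $h$ with $\langle g,f_h\rangle_n\ne0$ is $\preceq2^j$.*

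*b) One can write $\langle g,f_h\rangle_n=\alpha_h+\beta_h$ with*

$$\sum_h|\alpha_h|\preceq\sum_h|\theta_h(g)|,\qquad \sum_h\beta_h^2\preceq\frac{2^j}n\|g\|^2.$$

*If $w\equiv1$, one can take $\alpha_h=\theta_h(g)$.*

The proof is in Section 4.2.

## 3 Rate of convergence

We use the following assumptions.

**(A1)** $X\in[0,1)^d$ and $|m|\le1$.

**(A2)** $\mathbf E\{e^{t(Y-m(X))}|X\}\le e^{\sigma^2t^2/2}$ a.s. for all $t\in\mathbb R$.

**(A3)** $X$ has a density $w$ with $1/B\le w\le B$.

The constant in the threshold is any $c_1\ge16\sigma^2$.

**Theorem 1** *Assume (A1)–(A3). Let $m_n$ be the hard thresholding estimate in the system (5), and let $\bar m_n$ be its truncation to $[-1,1]$. Then*

$$\mathbf E\|m_n-m\|_n^2+\mathbf E\|\bar m_n-m\|_\mu^2\preceq\rho_n(m)+\frac1n.$$

*If $w\equiv1$, then $\rho_n(m)$ may be replaced by $r_n(m)$.*

The lower bound applies to two kinds of classes.

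**Definition 1** *a) $\mathcal G_k$ is the class of all functions bounded by one which are constant on the cells of some partition of $[0,1)^d$ into at most $k$ boxes.*

*b) A nonempty class $\mathcal F$ of functions bounded by one is called symmetric if it has the following property. Let $m\in\mathcal F$, and let $\kappa$ be a permutation of $\mathcal H$ preserving every $\mathcal H_j$. Then $\mathcal F$ contains every finite linear combination $g$ of members of $\mathcal H$ with $|\theta_h(g)|\le|\theta_{\kappa(h)}(m)|$ for all $h$.*

**Theorem 2** *There is a density $w^*$ on $[0,1)^d$, not depending on $n$, with uniform univariate marginals and $1/2\le w^*\le3/2$, such that the following holds. Let $X$ have density $w^*$, and let $Y-m(X)$ be standard normal and independent of $X$. Then every orthogonal series estimate satisfies*

$$\sup_{m\in\mathcal G_k}\mathbf E\|m_n-m\|_n^2\gtrsim\Big(\frac kn\Big)^{2/3}\qquad(6\le k\le n),\tag{7}$$

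*and, for every symmetric class $\mathcal F$,*

$$\sup_{m\in\mathcal F}\mathbf E\|m_n-m\|_n^2\gtrsim\sup_{m\in\mathcal F}\rho_n(m).\tag{8}$$

The estimate in Theorem 2 may be tailored to $w^*$ and to the class. For standard normal errors independent of $X$, define

$$\mathcal R_n(\mathcal F)=\inf_{m_n\text{ of the form (1)}}\ \sup_{1/2\le w\le2}\ \sup_{m\in\mathcal F}\mathbf E\|m_n-m\|_n^2.$$

**Corollary 1** *For every symmetric class $\mathcal F$,*

$$\sup_{g\in\operatorname{conv}\mathcal F}r_n(g)\ \lesssim\ \mathcal R_n(\mathcal F)\ \preceq\ \sup_{g\in\operatorname{conv}\mathcal F}r_n(g)+\frac1n.$$

**Proof.** By Theorems 1 and 2 it suffices to show that $r=\sup_{\operatorname{conv}\mathcal F}r_n$ and $\rho=\sup_{\mathcal F}\rho_n$ agree up to logarithmic factors.

Let $\phi(t)=\min\{t^2,|t|/\sqrt n\}$. The convex function which equals $t^2$ for $|t|\le n^{-1/2}$ and $2|t|/\sqrt n-1/n$ otherwise lies between $\phi$ and $2\phi$. So for $g\in\operatorname{conv}\mathcal F$, level $j$ contributes to $r_n(g)$ at most

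$$\min\Big\{\frac{\omega_j2^j}n,\ 2\sup_{m\in\mathcal F}\sum_{h\in\mathcal H_j}\phi(\theta_h(m))\Big\}\le2\omega_j\rho.$$

We use this for $2^j\le n$. The sum of the squared coefficients over the levels with $2^j>n$ is convex, and by (2) it equals $\sum_{2^j>n}\rho_{n,j}\le\rho$ on $\mathcal F$. Hence $r\lesssim\rho$.

Conversely, let $m\in\mathcal F$. For $D\in\{1,2,4,\dots\}$, let $k_{j,D}$ be the number of $h\in\mathcal H_j$ with $D\le\sqrt n|\theta_h(m)|<2D$. Then

$$\rho_n(m)\le r_n(m)+\frac2n\sum_{j,D}\min\{2^j,k_{j,D}D\}.\tag{9}$$

By (2), $k_{j,D}>0$ implies $2^jD^2\le n$. So the sum has $\lesssim1$ nonzero terms. For such a term, choose $M=\min\{2^j,k_{j,D}D\}$ members of $\mathcal H_j$ and let $g$ be $n^{-1/2}$ times their sum. Splitting them into $D$ groups of size at most $k_{j,D}$ shows that $g$ is an average of $D$ members of $\mathcal F$. Therefore $M/n=r_n(g)\le r$, and $\rho\lesssim r$. □

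**Corollary 2** *For $6\le k\le n$ we have $(k/n)^{2/3}\lesssim\mathcal R_n(\mathcal G_k)\preceq(k/n)^{2/3}$.*

**Proof.** The indicator of an interval has at most two nonzero univariate Haar coefficients for each support length. So $m\in\mathcal G_k$ has at most $2^d(j+1)^{d-1}k$ nonzero coefficients in $\mathcal H_j$. By (2),

$$\rho_{n,j}(m)\le\min\{2^j/n,\ 2^d(j+1)^{d-1}k2^{-j/2}n^{-1/2}\}.$$

Use the first bound for $2^j\le k^{2/3}n^{1/3}$ and the second otherwise, and apply Theorem 1. The lower bound is (7). □

**Definition 2** *Let $0<p\le2$ and $s>1/p$. The Besov body $\mathcal B_{s,p}$ consists of all $\sum_h\theta_hh$ with*

$$\Big(\sum_{h\in\mathcal H_j}|\theta_h|^p\Big)^{1/p}\le C2^{-j(s+1/2-1/p)}\qquad(j\ge0).$$

*Here $C>0$ is fixed with $C\sum_j\omega_j2^{-j(s-1/p)}\le1$, so that these functions are bounded by one.*

**Corollary 3** *Let $s^*=s$ for $p\ge1$ and $s^*=s+1-1/p$ for $p<1$. Then*

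$$\mathcal R_n(\mathcal B_{s,p})=n^{-2s^*/(2s^*+1)+o(1)}.$$

**Proof.** The class is symmetric. For $p\ge1$ we have $\phi(t)\le n^{p/2-1}|t|^p$. Summing the resulting bounds over $2^j>n^{1/(2s+1)}$, and the bounds $2^j/n$ over the other levels, gives $\rho_n=O(n^{-2s/(2s+1)})$. For $p<1$, use $\mathcal B_{s,p}\subseteq\mathcal B_{s^*,1}$.

These orders are attained at a level with $2^j\asymp n^{1/(2s^*+1)}$. For $p\ge1$, take $2^j$ coefficients equal to $C2^{-j(s+1/2)}$. For $p<1$, take one coefficient equal to $C2^{-j(s^*-1/2)}$. Now apply Theorems 1 and 2. □

Our last theorem allows discrete and singular designs. For a partition $\pi$, let $\mathcal G(\pi)$ be the set of functions which are constant on its cells.

**Theorem 3** *There is an orthonormal basis of $L_2(\mu_n)$, depending only on $X_1,\dots,X_n$, such that under (A1) and (A2) hard thresholding satisfies*

$$\mathbf E\|m_n-m\|_n^2\lesssim\inf_\pi\Big\{|\pi|\,n^{-d/(2d-1)}+\inf_{f\in\mathcal G(\pi)}\|f-m\|_\mu^2\Big\},$$

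*where $\pi$ ranges over all finite partitions of $[0,1)^d$ into boxes.*

**Remark 1.** Under (A1), (A3) and normal errors, penalized least squares over subsets of $\bigcup_{2^j\le n}\mathcal H_j$ has empirical risk $\lesssim r_n(m)+1/n$. To see this, apply the model selection bound of Birgé and Massart (2001) conditionally on the design, and compare with the subset $\{h:|\theta_h|>n^{-1/2}\}$. Up to logarithms this gives $k/n$ on $\mathcal G_k$ and $n^{-2s/(2s+1)}$ on every $\mathcal B_{s,p}$. So all estimates (1) are polynomially suboptimal on $\mathcal G_k$ for fixed $k\ge6$, and on $\mathcal B_{s,p}$ for $p<1$.

**Remark 2.** By (7), the exponent in Theorem 3 is optimal for $d=2$. For $d\ge3$ without (A3), the best exponent lies between $d/(2d-1)$ and $2/3$. We do not determine it.

**Remark 3.** The lower bounds concern the estimate (1) itself, without truncation, and the norm $\|\cdot\|_n$. This is the norm in which Parseval's identity holds. Orthonormality in $L_2(\mu_n)$ places no restriction on the $f_l$ away from the design points.

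## 4 Proofs

### 4.1 Auxiliary results

**Lemma 2** *Let $V_0\subseteq\dots\subseteq V_\ell$ be subspaces of a finite-dimensional Euclidean space $H$. Let $\Gamma$ be symmetric on $H$ with spectrum in $[1/B,B]$, and define $R$ by (4).*

*a) For $g\in V_i$ we have $Rg\in V_i$ and $\|Rg\|^2=\langle\Gamma g,g\rangle$. Moreover, $Rg$ is unchanged if $H,\Gamma,\ell$ are replaced by $V_i,P_i\Gamma P_i,i$. If $\Gamma=\mathrm{Id}$, then $Rg=g$.*

*b) There are $\epsilon_0\in(0,1/2]$ and $c$, depending only on $B$, with the following property. In (4), replace $\Gamma,P_0,\dots,P_\ell$ by arbitrary operators within distance $\epsilon\le\epsilon_0$ of them, and interpret the powers as*

$$T^{-\alpha}=B^{-\alpha}\sum_{r=0}^\infty\binom{-\alpha}r(T/B-\mathrm{Id})^r,\qquad\alpha\in\{1/2,1\}.\tag{10}$$

*Then the series converge, and $R$ changes by at most $c(\ell+1)\epsilon$ in norm.*

**Proof.** a) The computation leading to (6) applies to any orthonormal bases of the ranges of the $\Delta_i$. It gives $\|Rg\|^2=\langle\Gamma g,g\rangle$. For $i'>i$ we have $G_{i'}\Gamma g=g$ and $S_{i'}g=0$. The remaining terms of $Rg$ lie in $V_i$ and involve only $P_i\Gamma P_i$. If $\Gamma=\mathrm{Id}$, then $G_i=P_i$ and $S_i=\Delta_i$.

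b) Both operators whose powers occur in (4) are symmetric with spectrum in $[1/B,B]$. Any $T$ within distance $1/(2B)$ of such an operator satisfies $\|T/B-\mathrm{Id}\|\le1-1/(2B^2)$. The binomial coefficients in (10) have absolute value at most one. So on this neighbourhood (10) converges and is Lipschitz with constant

$$B^{-1}\sum_{r\ge1}r\big(1-1/(2B^2)\big)^{r-1}=4B^3.$$

Each $S_iG_i\Gamma$ is obtained from $\Gamma,P_i,P_{i-1}$ by two such powers and a fixed number of sums and products. All intermediate operators are bounded in terms of $B$. The assertion follows. □

The series (10) commutes with similarity transformations, and for symmetric $T$ it gives the usual power.

**Lemma 3** *Let $Z_1,\dots,Z_M$ be independent with distribution $P$. Let $V$ be a finite-dimensional space of functions with $\sup g^2\le K\int g^2dP$ for all $g\in V$, and let $0<\epsilon\le1$. With probability at least $1-2Ke^{-M\epsilon^2/(3K)}$,*

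$$\Big|\frac1M\sum_{i=1}^Mg(Z_i)^2-\int g^2dP\Big|\le\epsilon\int g^2dP\qquad\text{for all }g\in V.$$

**Proof.** The squares of an orthonormal basis of $V$ sum to at most $K$, so $\dim V\le K$. Apply the matrix Chernoff inequality (Tropp (2012), Theorem 1.1) to the empirical Gram matrix of this basis. □

For an orthonormal system $\{f_l\}$ in $L_2(\mu_n)$, put

$$\Phi(g)=\sum_l\min\{\langle g,f_l\rangle_n^2,1/n\}+\Big\|g-\sum_l\langle g,f_l\rangle_nf_l\Big\|_n^2.$$

Then $\Phi(g)\le\|g\|_n^2$ and $\Phi(g_1+\dots+g_r)\le r\sum_i\Phi(g_i)$. The next lemma is a version of the oracle inequality of Donoho and Johnstone (1994).

**Lemma 4** *Under (A2), hard thresholding satisfies $\mathbf E\{\|m_n-m\|_n^2\,|\,X_1,\dots,X_n\}\lesssim\Phi(m)+1/n$.*

**Proof.** Let $a_l=\langle m,f_l\rangle_n$ and $z_l=\hat a_l-a_l$. The error in the $l$-th coefficient is at most $\frac32\min\{|a_l|,\delta\}$ if $|z_l|\le\delta/2$, and at most $3|z_l|$ otherwise. Given the design, $z_l$ is sub-Gaussian with variance parameter $\sigma^2/n$. By the Cauchy–Schwarz inequality, the conditional mean of $z_l^21_{\{|z_l|>\delta/2\}}$ is at most $cn^{-1-c_1/(16\sigma^2)}\le cn^{-2}$. There are at most $n$ coefficients. □

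### 4.2 Proof of Lemma 1

Let $H$ be the space of functions which are constant on the $b$-adic cubes of side $b^{-\ell}$. Let $\Gamma_0$ be multiplication by the averages of $w$ over these cubes, so that $\langle\Gamma_0g,g\rangle=\|g\|_\mu^2$ on $H$. Let $R_0$ be the operator (4) for $\Gamma_0$.

*In the first step* we show

$$\|R_0g\|_1\preceq\|g\|_1\qquad(g\in H).\tag{11}$$

Identify the cubes with their digit strings $x\in\{0,\dots,b-1\}^{d\ell}$. Operator norms do not change if we use counting measure on the strings. Let $E_{r,t}$ average over the digits $t+1,\dots,\ell$ of coordinate $r$, and put $E_{r,-1}=0$. Then

$$P_i=\sum_{t_1+\dots+t_d\le i}\ \prod_{r=1}^d(E_{r,t_r}-E_{r,t_r-1}).\tag{12}$$

So $P_i$ is a signed sum of at most $2^d(\ell+1)^d$ tensor products of $d\ell$ factors. Each factor is the identity or the $b\times b$ matrix $E$ with all entries $1/b$.

Put $\zeta=\epsilon_0/(2^{d+1}d(\ell+1)^{d+1})$ and $\beta=\zeta\sqrt b$. For large $n$ we have $\beta\ge1$. Fix a string $y$, and let $\Lambda$ be multiplication by

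$$\Lambda(x)=\beta^{\,|\{t:\ x_t\ne y_t\}|}.$$

This is a tensor product of diagonal matrices, each with one entry $1$ and all other entries $\beta$. Conjugating $E$ by such a matrix changes only the off-diagonal entries of one column and of the corresponding row. They change by $(\beta-1)/b$ and $(\beta^{-1}-1)/b$, respectively. The change therefore has norm at most $\beta/\sqrt b=\zeta$. Consequently

$$\|\Lambda P_i\Lambda^{-1}-P_i\|\le2^d(\ell+1)^d\big((1+\zeta)^{d\ell}-1\big)\le\epsilon_0.$$

Since multiplication operators commute, $\Lambda\Gamma_0\Lambda^{-1}=\Gamma_0$. Lemma 2 b) and the trivial bound $\|R_0\|\le c(\ell+1)$ give $\|\Lambda R_0\Lambda^{-1}\|\le c(\ell+1)$.

The unit vector $e_y$ satisfies $\Lambda e_y=e_y$. By the Cauchy–Schwarz inequality and (3),

$$\sum_x|(R_0e_y)(x)|\le\Big(\sum_x\Lambda(x)^{-2}\Big)^{1/2}\|\Lambda R_0\Lambda^{-1}\|\le(1+\zeta^{-2})^{d\ell/2}\,c(\ell+1)\preceq1.$$

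As $y$ was arbitrary, (11) follows.

*In the second step* we pass to the empirical measure. The set $\mathcal H\cap V_i$ is a union of at most $(q\ell+1)^d$ families of translates, and the supports in each family tile the cube. Hence, for every $x$,

$$\sum_{h\in\mathcal H\cap V_i}h(x)^2=\dim V_i\le(\ell+1)^db^i,\qquad \sum_{h\in\mathcal H\cap V_i}|h(x)|\lesssim\sqrt{\dim V_i}.\tag{13}$$

Apply Lemma 3 to each $V_i$ with $K=B\dim V_i$ and $\epsilon_i^2=15K\log(n)/n$. Since $b^{\ell+1}\le n$, we have $\epsilon_\ell\to0$. With probability at least $1-1/n$, we obtain the asserted equivalence of norms and $\|P_i(\Gamma-\Gamma_0)P_i\|\le B\epsilon_i$ for all $i$. Lemma 2, applied in $V_i$, then yields

$$\|Rg-R_0g\|^2\lesssim\frac{\dim V_i}n\|g\|^2\qquad(g\in V_i).\tag{14}$$

*In the third step* let $g\in\operatorname{span}\mathcal H_j$ with $j\le J$. A univariate Haar function with support length $2^{-t}$ is constant on the $b$-adic intervals of length $b^{-\lfloor t/q\rfloor-1}$. So $g\in V_i$ for $i=\lfloor j/q\rfloor+d\le\ell$, and $\dim V_i\preceq2^j$. Since $Rg\in V_i$, part a) follows from (6).

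For b), put $\alpha_h=\langle R_0g,h\rangle$ and $\beta_h=\langle Rg-R_0g,h\rangle$. The bound on the $\beta_h$ follows from (14). Since $R_0g\in V_i$, we get from (13), (11) and (2)

$$\sum_h|\alpha_h|\preceq2^{j/2}\|R_0g\|_1\preceq2^{j/2}\|g\|_1\le\sum_h|\theta_h(g)|.$$

If $w\equiv1$, then $R_0g=g$. □

### 4.3 Proof of Theorem 1

Let $g_j=\sum_{h\in\mathcal H_j}\theta_hh$ and $m^*=\sum_{j\le J}g_j$. For $j>J$, the bounds (2) and $\|g_j\|\le1$ give $\|g_j\|^2\le n2^{-J}\rho_{n,j}(m)$. Therefore

$$\mathbf E\|m-m^*\|_n^2=\|m-m^*\|_\mu^2\preceq\rho_n(m).\tag{15}$$

Now let $j\le J$ and work on the event of Lemma 1. Part a) gives $\Phi(g_j)\preceq2^j/n$. Write $g_j=g'+g''$, where $g'$ contains the terms with $|\theta_h|\le n^{-1/2}$. Then $\Phi(g')\le2B\|g'\|^2$. Part b), applied to $g''$, gives

$$\Phi(g'')\le\frac2{\sqrt n}\sum_h|\alpha_h|+2\sum_h\beta_h^2\preceq\sum_{\substack{h\in\mathcal H_j\\|\theta_h|>n^{-1/2}}}\Big(\frac{|\theta_h|}{\sqrt n}+\frac{2^j\theta_h^2}n\Big).$$

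By (2) and $2^j\le n$, we have $2^j\theta_h^2/n\le|\theta_h|/\sqrt n$. Together these bounds show $\Phi(g_j)\preceq\rho_{n,j}(m)$.

Outside the event, $\Phi(m)\le1$. Summing over $j\le J$ and using (15) gives $\mathbf E\Phi(m)\preceq\rho_n(m)+1/n$. Lemma 4 now bounds the empirical error.

On the event, $m_n-m^*\in V_\ell$ implies

$$\|\bar m_n-m\|_\mu\le\sqrt2\big(\|m_n-m\|_n+\|m-m^*\|_n\big)+\|m-m^*\|_\mu.$$

Outside it, the left-hand side is at most $2$. This proves the bound in $L_2(\mu)$.

Finally let $w\equiv1$. By (2), we have $2^j\theta_h^2/n\le\min\{\theta_h^2,1/n\}$ for $j\le J$, and $\theta_h^2\le n2^{-J}\min\{\theta_h^2,1/n\}$ for $j>J$. Applying Lemma 1 b) to $g_j$ with $\alpha_h=\theta_h$, we obtain the same conclusions with $r_n(m)$. □

### 4.4 Proof of Theorem 2

Fix an estimate (1). Complete its system to an orthonormal basis $\{f_l\}$ of $L_2(\mu_n)$; the added functions are never selected. Write

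$$\mathrm{Err}(\mathcal F)=\sup_{m\in\mathcal F}\mathbf E\|m_n-m\|_n^2.$$

Lemmas 5 and 6 reduce the problem to the sparsity of coefficients. We then choose $w^*$ so that two families of Haar functions cannot both be sparse in the same orthonormal basis.

**Lemma 5** *Fix the design points and functions $g_1,\dots,g_k$. Let $m=\sum_sU_sg_s$, where the $U_s$ are independent and uniform on $[-1,1]$. Then the mean of $\|m_n-m\|_n^2$ over the $U_s$ and the errors is at least*

$$2^{-11}\sum_l\min\Big\{\frac1n,\sum_s\langle g_s,f_l\rangle_n^2\Big\}.$$

**Proof.** Fix $l$ with $v^2=\sum_s\langle g_s,f_l\rangle_n^2>0$. The coefficient $a=\langle m,f_l\rangle_n$ has a symmetric log-concave density $p$. Central hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball (1986)), so $p(0)\le1/v$. The error $\hat a_l-a$ is independent of $a$ and has a centred normal density $\varphi$ with $\varphi(0)\le\sqrt n$.

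Since $|a|\ge|y|/2$ or $|y-a|\ge|y|/2$,

$$p(a)\varphi(y-a)\le p(y/2)\varphi(0)+p(0)\varphi(y/2).$$

Let $\epsilon=\min\{v,n^{-1/2}\}/32$. For any measurable $\eta$, integration over $\{(a,y):|a-\eta(y)|\le\epsilon\}$ gives

$$\mathbf P\{|\eta(\hat a_l)-a|\le\epsilon\}\le4\epsilon\,(p(0)+\varphi(0))\le1/4.$$

Apply this to $\eta_l$ and to $\eta=0$. With probability at least $1/2$, the error in the $l$-th coefficient exceeds $\epsilon$, whether or not $l$ is selected. Summing over $l$ proves the lemma. □

**Lemma 6** *Let $1/2\le w\le3/2$. Let $\vartheta_h\in[0,n^{-1/2}]$, with only finitely many nonzero. Let $\mathcal F$ be a class of functions bounded by one which contains all $\sum_ht_h\vartheta_hh$ with $|t_h|\le1$. Then $\mathrm{Err}(\mathcal F)\gtrsim\sum_h\vartheta_h^2$.*

**Proof.** The assumptions imply $\sum_h\vartheta_h|h|\le1$. Let $\mathcal E$ be the event that every dyadic box of volume $2^{-\lceil\log_2n\rceil}$ contains at most $\log n$ design points. There are $\lesssim n$ such boxes. Each contains $r$ or more of $X_2,\dots,X_n$ with probability at most $(3/2)^r/r!$. Hence $\mathbf P\{\mathcal E|X_1\}\ge1/2$.

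On $\mathcal E$ we have $\mu_n(\operatorname{supp}h)\le2\log(n)\max\{2^{-j},1/n\}$ for $h\in\mathcal H_j$. The Cauchy–Schwarz inequality then gives, for each $l$,

$$\sum_h\vartheta_h^2\langle h,f_l\rangle_n^2\le\sup_x\sum_h\vartheta_h^2\,\mu_n(\operatorname{supp}h)\,h(x)^2\le\frac{2\log n}n\Big(\sum_{2^j\le n}\omega_j+1\Big)\lesssim\frac1n.$$

Here we used $\vartheta_h^2\le1/n$ for $2^j\le n$, and $\sum_h\vartheta_h^2h^2\le1$ for the other levels. By Lemma 5 and Parseval's identity,

$$\mathrm{Err}(\mathcal F)\gtrsim\sum_h\vartheta_h^2\,\mathbf E\{\|h\|_n^21_{\mathcal E}\}=\sum_h\vartheta_h^2\,\mathbf E\{h(X_1)^21_{\mathcal E}\}\ge\frac14\sum_h\vartheta_h^2.\qquad\square$$

Let $\mathrm{rk}_t(\mathsf M)$ be the number of singular values of a matrix $\mathsf M$ which exceed $t$. We use the standard inequalities

$$\mathrm{rk}_{t+t'}(\mathsf M+\mathsf M')\le\mathrm{rk}_t(\mathsf M)+\mathrm{rk}_{t'}(\mathsf M'),\quad \mathrm{rk}_t(\mathsf M)\le\frac{\|\mathsf M\|_F^2}{t^2},\quad \mathrm{rk}_t(\mathsf E\mathsf F^T)\le\frac{\|\mathsf E\|_F\|\mathsf F\|_F}t.\tag{16}$$

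The first is Weyl's inequality. The last follows by bounding the sum of the singular values.

**Lemma 7** *There is an absolute constant $\gamma>0$ with the following property. Let $k\ge1$ and $D\ge2$ be integers, $N=kD$ and $\tau>0$. Then there is a block diagonal matrix $\xi$, with $k$ blocks in $\{-1,1\}^{D\times D}$, such that*

$$\mathrm{rk}_{\tau/(4\sqrt D)}\Big(\frac\tau D\xi-\mathsf A'\mathsf B'^T\Big)\ge\gamma N$$

*for all matrices $\mathsf A',\mathsf B'$ of equal size with $N$ rows, with entries in $D^{-1}\mathbb Z\cap[-2,2]$, and with at most $ND/(100\log N)$ nonzero entries in total.*

**Proof.** Let $T=\lfloor ND/(100\log N)\rfloor$. After deleting common zero columns, at most $T$ columns remain. Listing the position and value of every nonzero entry shows that the number of possible products $\mathsf A'\mathsf B'^T$ is at most

$$\big(2N\cdot N^2\cdot(4D+1)\big)^T\le N^{8T}\le e^{0.08ND}.$$

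For an absolute constant $c_0$, at least half of all $D\times D$ sign matrices have norm at most $c_0\sqrt D$ (Vershynin (2018), Theorem 4.4.5). So there are at least $2^{ND-k}$ candidates $\xi$ with $\|\xi\|\le c_0\sqrt D$. Put $\gamma=1/(32c_0^2)$.

Suppose that two candidates $\xi,\xi'$ violate the assertion for the same product. By (16), $\mathrm{rk}_{\sqrt D/2}(\xi-\xi')<2\gamma N$. Hence

$$\|\xi-\xi'\|_F^2\le2\gamma N\cdot4c_0^2D+ND/4=ND/2.$$

Thus they differ in at most $ND/8$ of their $ND$ signs. By Hoeffding's inequality, each product excludes at most $2^{ND}e^{-9ND/32}$ candidates. All products together exclude at most $2^{ND}e^{-ND/5}$. This is less than $2^{ND-k}$, because $k\le ND/4$. □

We now define $w^*$. Let $k,D\in\{1,2,4,\dots\}$ and $N=kD=2^j$. Let $I_1,\dots,I_k$ be the dyadic intervals of length $1/k$. Divide $I_s$ into the dyadic intervals $I_{s,1},\dots,I_{s,D}$ of length $1/N$. Let $I'_1,\dots,I'_D$ be the dyadic intervals of length $1/D$. Set

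$$u_{s,i}(x)=h_{I_{s,i}}(x^{(1)}),\qquad v_{s,i}(x)=h_{I_s}(x^{(1)})\,h_{I'_i}(x^{(2)}).$$

Both families lie in $\mathcal H_j$, and the supports in each family tile the cube. For $s\ne s'$ we have $u_{s,i}v_{s',i'}=0$. For $D\ge2$,

$$u_{s,i}(x)v_{s,i'}(x)=\pm\sqrt k\,h_{I_{s,i}}(x^{(1)})\,h_{I'_{i'}}(x^{(2)}).\tag{17}$$

For fixed $k,D$, these products have absolute value $N$ on their supports, which tile the cube. For different $(k,D,s,i,i')$ they are multiples of different members of $\mathcal H$.

For $D\ge2$, let $\xi^{k,D}$ be the matrix of Lemma 7 with $\tau=\tau_j=1/(4j^3)$. Define

$$w^*=1+\sum_{j\ge1}\ \sum_{kD=2^j,\,D\ge2}\ \frac{\tau_j}{2^j}\sum_{s,i,i'}\xi^{k,D}_{(s,i),(s,i')}\,u_{s,i}v_{s,i'},$$

where $u,v$ are the families belonging to $(k,D)$. Then $|w^*-1|\le\sum_jj\tau_j<1/2$. By (17), $w^*$ is a density with uniform univariate marginals, and

$$\Big(\int u_{s,i}\,v_{s',i'}\,w^*\,dx\Big)_{(s,i),(s',i')}=\frac{\tau_j}D\,\xi^{k,D}.\tag{18}$$

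**Lemma 8** *Let $X$ have density $w^*$. Let $k,D\in\{1,2,4,\dots\}$ with $kD^3\le n$, and let $k_0\in\{1,\dots,k\}$. Let $\mathcal F(k,D,k_0)$ consist of all functions*

$$\frac D{\sqrt n}\sum_{s\in S}t_su_{s,i_s}\qquad\text{and}\qquad\frac D{\sqrt n}\sum_{s\in S}t_sv_{s,i_s}$$

*with $S\subseteq\{1,\dots,k\}$, $|S|\le k_0$, $|t_s|\le1$ and $1\le i_s\le D$. Then $\mathrm{Err}(\mathcal F(k,D,k_0))\gtrsim k_0D/n$.*

**Proof.** These functions are bounded by $D\sqrt{N/n}\le1$. If $D<(\log n)^7$, the assertion follows from Lemma 6, applied to $u_{1,1},\dots,u_{k_0,1}$ with $\vartheta_h=n^{-1/2}$. So assume $D\ge(\log n)^7$.

Let $\mathsf A=(\langle u_{s,i},f_l\rangle_n)$ and $\mathsf B=(\langle v_{s,i},f_l\rangle_n)$, with rows indexed by $(s,i)$. Put

$$z_l=\frac1D\sum_{s,i}\Big(\min\{1,D^2\mathsf A_{(s,i),l}^2\}+\min\{1,D^2\mathsf B_{(s,i),l}^2\}\Big),\qquad Z=\sum_l\min\{1,z_l\}.$$

*In the first step* we bound the risk from below in terms of $Z$. Independent random variables $W_s\in[0,1]$ satisfy

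$$\mathbf E\min\Big\{1,\sum_sW_s\Big\}\ge1-\prod_s(1-\mathbf EW_s)\ge\frac12\min\Big\{1,\sum_s\mathbf EW_s\Big\}.$$

Fix $S$ with $|S|\le k_0$, choose the $i_s$ independently and uniformly, and apply Lemma 5. This gives

$$\mathrm{Err}(\mathcal F(k,D,k_0))\ge\frac cn\,\mathbf E\sum_l\min\Big\{1,\frac1D\sum_{s\in S}\sum_i\min\{1,D^2\mathsf A_{(s,i),l}^2\}\Big\},$$

and likewise for $\mathsf B$. Add these bounds over a partition of $\{1,\dots,k\}$ into $\lceil k/k_0\rceil$ such sets $S$. Since $\min\{1,\cdot\}$ is subadditive,

$$\mathrm{Err}(\mathcal F(k,D,k_0))\ge\frac{ck_0}{kn}\,\mathbf EZ.\tag{19}$$

*In the second step* we control the empirical Gram matrices. Write $\tau=\tau_j$, $\xi=\xi^{k,D}$ and $t=\tau/(16\sqrt D)$. We claim that with probability at least $1/2$,

$$\|\mathsf A\|^2\le2,\qquad\|\mathsf B\|^2\le2,\qquad\Big\|\mathsf A\mathsf B^T-\frac\tau D\xi\Big\|_F^2\le\frac{\gamma Nt^2}2.\tag{20}$$

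By Parseval's identity, $\mathsf A\mathsf A^T$ is diagonal with entries $N\mu_n(\operatorname{supp}u_{s,i})$. Each entry has mean at most $3/2$. By Chernoff's inequality it exceeds $2$ with probability at most $e^{-cn/N}\le e^{-cD^2}$. The same holds for $\mathsf B$.

The matrix $\mathsf A\mathsf B^T$ is the empirical version of (18). Since $\sum u_{s,i}^2=\sum v_{s,i}^2=N$, the expected squared Frobenius norm in (20) is at most $N^2/n$. By Markov's inequality, the third condition fails with probability at most

$$\frac{512ND}{\gamma\tau^2n}\le\frac{512}{\gamma\tau^2D}\le\frac c{\log n}.$$

This proves the claim.

*In the third step* we show that (20) implies $Z\gtrsim N$. We may assume $Z\le N/(100\log N)$.

Obtain $\mathsf A_0,\mathsf B_0$ from $\mathsf A,\mathsf B$ by setting to zero all columns with $z_l>1$. There are at most $Z$ such columns. Obtain $\mathsf A',\mathsf B'$ by rounding the entries of $\mathsf A_0,\mathsf B_0$ towards zero to multiples of $1/D$. Put $\mathsf E=\mathsf A_0-\mathsf A'$ and $\mathsf F=\mathsf B_0-\mathsf B'$.

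An entry $a$ remains nonzero only if $|a|\ge1/D$, and its squared rounding error is at most $\min\{a^2,D^{-2}\}$. So $\mathsf A'$ and $\mathsf B'$ have at most $DZ$ nonzero entries in total, and

$$\|\mathsf E\|_F^2+\|\mathsf F\|_F^2\le Z/D.$$

By (20) their entries lie in $[-2,2]$, so Lemma 7 applies. Now

$$\frac\tau D\xi-\mathsf A'\mathsf B'^T=\Big(\frac\tau D\xi-\mathsf A\mathsf B^T\Big)+\big(\mathsf A\mathsf B^T-\mathsf A_0\mathsf B_0^T\big)+\mathsf E\mathsf B_0^T+\mathsf A_0\mathsf F^T-\mathsf E\mathsf F^T.$$

The second term has rank at most $Z$. Apply (16) at level $t$ to the other four terms. Since $4t=\tau/(4\sqrt D)$, we obtain

$$\gamma N\le\frac{\gamma N}2+Z+\frac{2Z}{Dt^2}+\frac Z{Dt}\le\frac{\gamma N}2+\frac{529Z}{\tau^2}.$$

Hence $Z\ge c\tau^2N\gtrsim N$. Together with (19) and $N=kD$, this proves the lemma. □

**Proof of Theorem 2.** For (7), let $k'$ be the largest power of two with $6k'\le k$. Let $D$ be the largest power of two with $k'D^3\le n$. A member of $\mathcal F(k',D,k')$ is piecewise constant on at most six boxes in each strip $\{x^{(1)}\in I_s\}$, so it belongs to $\mathcal G_k$. Lemma 8 gives

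$$\mathrm{Err}(\mathcal G_k)\gtrsim k'D/n\ge c\,(k/n)^{2/3}.$$

For (8), fix $m\in\mathcal F$. It suffices to bound each term in (9) by $\mathrm{Err}(\mathcal F)$, up to logarithmic factors. Apply Lemma 6 with $\vartheta_h=\min\{|\theta_h(m)|,n^{-1/2}\}$ on finite subsets increasing to $\mathcal H$. This gives $\mathrm{Err}(\mathcal F)\gtrsim r_n(m)$.

If $k_{j,D}>0$, put

$$D'=\min\{D,2^j\},\qquad k=2^j/D',\qquad k_0=\min\{k,k_{j,D}\}.$$

Then $kD'^3\le2^jD^2\le n$, and symmetry gives $\mathcal F(k,D',k_0)\subseteq\mathcal F$. By Lemma 8,

$$\mathrm{Err}(\mathcal F)\gtrsim k_0D'/n=\min\{2^j,k_{j,D}D\}/n.\qquad\square$$

### 4.5 Proof of Theorem 3

Fix the design points. We build a Haar basis on a weighted subsample and transport it to $L_2(\mu_n)$ by an isometry. Set $M=\lceil n^{d/(2d-1)}\rceil$ and $L=(2\log_2n+4)^d$. The symbols $V_j$ and $J$ are defined anew in this proof.

*In the first step* we approximate boxes from spaces of small dimension. Rank the $n$ points in each coordinate, breaking ties by their indices. A *cell* is the set of indices whose ranks lie in a given product of dyadic integer intervals of length less than $2n$. Every index lies in at most $L$ cells. For every box $Q$, the set $\{i:X_i\in Q\}$ is a disjoint union of at most $L$ cells. There are at most $(n+1)^{2d}$ such sets, and we fix one decomposition for each.

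For a cell $C$, define $g_C\in L_2(\mu_n)$ by

$$g_C(x)=|\{i\in C:X_i=x\}|\,/\,|\{i:X_i=x\}|.$$

Let $V_j=\operatorname{span}\{g_C:|C|\ge n2^{-j}\}$. These spaces are nested, and $1\le\dim V_j\le L2^j$. Let $e_{Q,j}$ be the sum of the $g_C$ over the cells in the decomposition of $Q$ with $|C|<n2^{-j}$. Then

$$1_Q-e_{Q,j}\in V_j,\qquad0\le e_{Q,j}\le1_Q,\qquad\int e_{Q,j}\,d\mu_n\le L2^{-j}.\tag{21}$$

*In the second step* we choose the subsample. Take $\epsilon_0$ from Lemma 2 with $B=1$. Let $J$ be the largest integer with $30(J+1)L2^J\log n\le\epsilon_0^2M$. Then $J\le\log_2n$ and $2^{-J}\lesssim1/M$. Let $K_j$ be the sum of the squares of an orthonormal basis of $V_j\subseteq L_2(\mu_n)$. The function

$$p=\frac12+\frac1{2(J+1)}\sum_{j=0}^J\frac{K_j}{\dim V_j}$$

is a probability density with respect to $\mu_n$. Draw $Z_1,\dots,Z_M$ independently from $p\,d\mu_n$. Let $\nu$ be the sum of the point masses $1/(Mp(Z_i))$ at the $Z_i$.

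Apply Lemma 3 to $\{g/\sqrt p:g\in V_j\}$ with $K=2(J+1)L2^j$ and $\epsilon_j^2=15K\log(n)/M\le\epsilon_0^2$. Also apply Chernoff's inequality to the variables $e_{Q,J}(Z_i)/p(Z_i)\in[0,2]$. A union bound shows that there is a realization with

$$\big|\|g\|_\nu^2-\|g\|_n^2\big|\le\epsilon_j\|g\|_n^2\quad(g\in V_j,\ j\le J),\qquad\int e_{Q,J}\,d\nu\lesssim\frac1M\quad\text{for all }Q.\tag{22}$$

We fix such a realization.

Give $V_J$ the inner product $\langle\cdot,\cdot\rangle_n$. Let $\Gamma$ represent the inner product of $L_2(\nu)$ on $V_J$, and let $R$ be the operator (4) for $V_0,\dots,V_J$. By Lemma 2 a), $U=R^{-1}$ satisfies $\|Ug\|_\nu=\|g\|_n$. Comparing $\Gamma$ with the identity in $V_j$ by Lemma 2 b) gives

$$\|Ug-g\|_\nu=\|g-Rg\|_n\lesssim\sqrt{2^j/M}\,\|g\|_n\qquad(g\in V_j).\tag{23}$$

Since $r=\dim L_2(\mu_n)-\dim L_2(\nu)\ge0$, the map $U$ extends to an isometry of $L_2(\mu_n)$ onto $L_2(\nu)\oplus\mathbb R^r$.

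*In the third step* we define the basis. Split the distinct atoms of $\nu$ recursively into a lower and an upper half, whose sizes differ by at most one, using the coordinates in cyclic order. Each split gives a function which is supported on the parent, constant on both children, and has $\nu$-integral zero. Together with the constant, and after normalization, these functions form an orthonormal basis of $L_2(\nu)$. Add an orthonormal basis of $\mathbb R^r$, and let $\{f_l\}$ be the preimage under $U$. All choices can be made to depend only on the coordinatewise order relations of the design points, so they are measurable.

Consider the indicator of a half-space defined by one coordinate. At a split in that coordinate, it is nonconstant on at most one child. So it is nonconstant on at most $2^{t-\lfloor t/d\rfloor}$ nodes of depth $t$, and the tree has depth at most $\lceil\log_2M\rceil$. A box is an intersection of $2d$ such half-spaces. Its indicator therefore has at most $cM^{1-1/d}$ nonzero coefficients in our basis of $L_2(\nu)$.

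*In the fourth step* we bound the risk. Let $f=\sum_{Q\in\pi}c_Q1_Q$ with $|c_Q|\le1$, and let $k=|\pi|$. Put $g_j=f-\sum_Qc_Qe_{Q,j}\in V_j$. Since the boxes are disjoint, $|g_j|\le1$ and $|f-g_j|^2\le\sum_Qe_{Q,j}$. By (21) and (22),

$$\|f-g_j\|_n^2\le kL2^{-j},\qquad\|f-g_J\|_\nu^2\lesssim k/M.$$

Applying (23) to $g_0$ and to each $g_j-g_{j-1}$ gives $\|Ug_J-g_J\|_\nu\lesssim\sqrt{k/M}$. Let $f_\nu$ denote $f$ regarded as an element of $L_2(\nu)$. In $L_2(\nu)\oplus\mathbb R^r$ we then have

$$\|Uf-f_\nu\|\le\|f-g_J\|_n+\|Ug_J-g_J\|_\nu+\|g_J-f\|_\nu\lesssim\sqrt{k/M}.$$

The numbers $\langle f,f_l\rangle_n$ are the coefficients of $Uf$, and $f_\nu$ has at most $ckM^{1-1/d}$ nonzero coefficients. Hence

$$\Phi(f)\lesssim\frac kM+\frac{kM^{1-1/d}}n\lesssim k\,n^{-d/(2d-1)}.$$

For each $\pi$, a best approximation $f$ of $m$ from $\mathcal G(\pi)$ in $L_2(\mu)$ can be chosen with $|f|\le1$. The theorem now follows from $\Phi(m)\le2\Phi(f)+2\|f-m\|_n^2$ and Lemma 4 by taking expectations. □
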